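\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\transp}{\mathsf T}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sev}{\vartheta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bfseries A kernel-independent range for overrelaxation \\ in the Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the overrelaxed Sinkhorn algorithm converges globally for all $0<\omega\le 1+1/(2+2\sqrt L)$, where $e^{-L}$ is the smallest entry of the marginals. This range does not depend on the kernel, which may have zero entries. Together with new lower bounds for the local rate, it gives an a priori interval of guaranteed acceleration that needs no full rank assumption and does not collapse for small entropic regularization. A construction of periodic orbits shows that the order $1/\sqrt L$ is optimal.
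\end{abstract}

\section{Introduction and statement of results}

Entropic regularization turns discrete optimal transport into a matrix scaling problem~\cite{Cuturi}. Its data are probability vectors $a\in\R^m$, $b\in\R^n$ with positive entries, where $m,n\ge2$, and a nonnegative kernel $K\in\R^{m\times n}$. One looks for positive vectors $u,v$ with
\begin{equation}\label{eq:problem}
u\circ Kv=a,\qquad v\circ K^\transp u=b .
\end{equation}
The product $\circ$, as well as quotients and functions of vectors, are taken entrywise. We call $K$ \emph{admissible} if~\eqref{eq:problem} has a positive solution $(u^*,v^*)$ and the bipartite graph of the nonzero entries of $K$ is connected. The solution is then unique up to the rescaling $(tu^*,t^{-1}v^*)$. Every positive matrix is admissible~\cite{Sinkhorn}, and a disconnected problem splits into independent connected ones.

The subject of this note is the iteration
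\begin{equation}\label{eq:iteration}
u_{\ell+1}=u_\ell^{1-\omega}\circ\Big(\frac{a}{Kv_\ell}\Big)^{\omega},\qquad
v_{\ell+1}=v_\ell^{1-\omega}\circ\Big(\frac{b}{K^\transp u_{\ell+1}}\Big)^{\omega}
\end{equation}
with a fixed parameter $\omega>0$. For $\omega=1$ it is the Sinkhorn algorithm, and the choice $\omega>1$ was put forward in~\cite{Thibault,PCVS}. We say that~\eqref{eq:iteration} converges \emph{globally} if, for all positive $u_0,v_0$, the normalized iterates $u_\ell/\|u_\ell\|$ and $v_\ell/\|v_\ell\|$ tend to the normalized solution.

The local behavior is well understood. Put $P_*=\diag(u^*)K\diag(v^*)$, $D_a=\diag(a)$, $D_b=\diag(b)$, and let $\sev$ be the second largest singular value of $D_a^{-1/2}P_*D_b^{-1/2}$. For admissible $K$ we have $\sev<1$, and $\sev>0$ exactly when $\rank K\ge2$. The Sinkhorn algorithm has the asymptotic rate $\sev^2$~\cite{Knight}, and Young's theory of successive overrelaxation~\cite{Young} gives the rate for other $\omega$.

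\begin{theorem}[{\cite{Thibault}; see \cite[Section~1]{LRSU} for nonnegative $K$}]\label{thm:local}
Let $0<\sev<1$, $0<\omega<2$ and $\omega^{\mathrm{opt}}=2/(1+\sqrt{1-\sev^2})$. Then~\eqref{eq:iteration} converges locally with the asymptotic R-linear rate
\[
\rho_\sev(\omega)=\begin{cases}\frac14\big(\omega\sev+\sqrt{\omega^2\sev^2-4(\omega-1)}\big)^2&\text{if }\omega\le\omega^{\mathrm{opt}},\\ \omega-1&\text{if }\omega\ge\omega^{\mathrm{opt}}.\end{cases}
\]
In particular, $\rho_\sev(\omega)<\sev^2=\rho_\sev(1)$ if and only if $1<\omega<1+\sev^2$.
\end{theorem}

Much less is known globally. For positive $K$ let
\[
\eta(K)=\max_{i,i',j,j'}\frac{K_{ij}K_{i'j'}}{K_{i'j}K_{ij'}},\qquad \Lambda(K)=\frac{\sqrt{\eta(K)}-1}{\sqrt{\eta(K)}+1},
\]
and set $\Lambda(K)=1$ if $K$ has a zero entry. Using contraction in the Hilbert metric, Lehmann, von Renesse, Sambale and Uschmajew~\cite{LRSU} proved global convergence for positive $K$ and
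\begin{equation}\label{eq:oldrange}
0<\omega<\frac{2}{1+\Lambda(K)}=1+\eta(K)^{-1/2}.
\end{equation}
For $K$ of full rank they also bounded $\sev^2$ from below. Their main theorem combines the two facts into an a priori interval on which~\eqref{eq:iteration} is globally convergent and asymptotically faster than the Sinkhorn algorithm. The range~\eqref{eq:oldrange} was carried over to operator scaling in~\cite{SU}. It is the one quoted in the recent exposition~\cite{Peyre}, and we know of no larger range for fixed $\omega$ in the literature. Other global guarantees concern modified algorithms, which adapt $\omega$ at every step~\cite{Thibault} or use restarts~\cite{ChenXu}.

For a kernel $K=\exp(-c/\varepsilon)$, the overrelaxation allowed by~\eqref{eq:oldrange} is exponentially small in $1/\varepsilon$, and for a kernel with zeros none is allowed. Our main result removes the kernel from the condition for global convergence. Let
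\[
L=\log\frac1{\min(a_{\min},b_{\min})},\qquad
\beta_{a,b}=\frac1{2+2\sqrt L},\qquad
\gamma_{K,a,b}=\frac{\Lambda(K)^2\,a_{\min}b_{\min}}{(1-a_{\min})(1-b_{\min})},
\]
where $a_{\min}$ and $b_{\min}$ are the smallest entries of $a$ and $b$.

\begin{theorem}\label{thm:main}
Let $K$ be admissible with $\rank K\ge2$. For $0<\omega\le1+\beta_{a,b}$ the iteration~\eqref{eq:iteration} converges globally, with asymptotic rate $\rho_\sev(\omega)$. For $1<\omega<1+\min(\beta_{a,b},\sev^2)$ it is in addition asymptotically faster than the Sinkhorn algorithm. This includes the nonempty a priori interval $1<\omega<1+\min(\beta_{a,b},\gamma_{K,a,b})$.
\end{theorem}

For example, $\omega=1.1$ converges globally for every admissible kernel as long as no marginal entry is below $10^{-6}$. Our range contains~\eqref{eq:oldrange} once $\eta(K)\ge(2+2\sqrt L)^2$. For uniform marginals with $m=n=1000$ this holds when $\eta(K)\ge53$. For kernels with smaller cross ratios, \eqref{eq:oldrange} remains the better bound.

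For uniform marginals and $m=n$, the width $\beta_{a,b}$ is of order $1/\sqrt{\log n}$. Our second result shows that this is the true order.

\begin{theorem}\label{thm:sharp}
Let $m=n$ be a power of two, let $a=b=\ones/n$, and suppose that
\[
\frac{250}{\sqrt{\log n}}\le\omega-1\le\frac1{100}.
\]
Then there is a positive $n\times n$ matrix $K$ with $\sev\ge1/2$ for which the normalized iterates of~\eqref{eq:iteration}, started at $u_0=v_0=\ones$, are periodic and not constant.
\end{theorem}

In these examples $\omega<\omega^{\mathrm{opt}}<1+\sev^2$. Hence $\beta_{a,b}$ cannot be replaced by a function of $L$ of larger order than $L^{-1/2}$, even if one only considers parameters that improve the local rate. Theorem~\ref{thm:sharp} applies only to enormous $n$. It determines the order of the range, not the best constant.

Section~\ref{sec:residuals} rewrites the iteration in terms of its residuals and recalls the Lyapunov function of Thibault, Chizat, Dossal and Papadakis~\cite{Thibault}. They adjust $\omega$ so that this function decreases at each step. We keep $\omega$ fixed, allow the function to increase, and show in Section~\ref{sec:main} that the increases are compensated over long time windows. That section also contains the lower bounds for $\sev$. Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp}, and Section~\ref{sec:illustration} evaluates the bounds for transport kernels.

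\section{Formulation in terms of logarithmic residuals}\label{sec:residuals}

From now on $\beta=\omega-1$, and in this section and the next $K$ is admissible. We count half steps and write
\[
P_{2\ell}=\diag(u_\ell)K\diag(v_\ell),\qquad P_{2\ell+1}=\diag(u_{\ell+1})K\diag(v_\ell).
\]
For odd $k\ge1$ let $\mu_k=a$ and $r_k=\log(a/P_{k-1}\ones)$. For even $k\ge2$ let $\mu_k=b$ and $r_k=\log(b/P_{k-1}^\transp\ones)$. Then for odd $k$ the iteration says that
\begin{equation}\label{eq:marginals}
P_k=\diag(e^{\omega r_k})P_{k-1},\qquad P_k\ones=\mu_k\circ e^{\beta r_k},\qquad P_k^\transp\ones=\mu_{k+1}\circ e^{-r_{k+1}} .
\end{equation}
For even $k$ the same holds for the transposed matrices. We therefore write out all arguments for odd half steps only.

The first observation is that the residuals eventually obey a bound in which $K$ does not appear.

\begin{lemma}\label{lem:bound}
If $0\le\beta<1/2$, then $\displaystyle\limsup_{k\to\infty}\|r_k\|_\infty\le R_\infty\coloneqq\frac{(1+2\beta)L}{\omega(1-2\beta)}$.
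\end{lemma}

\begin{proof}
Let $R_k=\max_ir_k(i)$. By~\eqref{eq:marginals} the entries of $P_k$ sum to at most $e^{\beta R_k}$. The same bound holds for each column sum, so
\begin{equation}\label{eq:lower}
-r_{k+1}\le L+\beta R_k .
\end{equation}
Hence $P_{k+1}\ge e^{-\omega(L+\beta R_k)}P_k$ entrywise. Taking row sums gives $r_{k+2}\le-\beta r_k+\omega(L+\beta R_k)$. We bound $-r_k$ by~\eqref{eq:lower} and obtain, for $k\ge2$,
\[
R_{k+2}\le(1+2\beta)L+\omega\beta R_k+\beta^2R_{k-1}.
\]
Here $\omega\beta+\beta^2<1$ and $R_\infty=(1+2\beta)L+(\omega\beta+\beta^2)R_\infty$. Thus the positive part of $R_k-R_\infty$ tends to zero. Since $L+\beta R_\infty\le R_\infty$, the bound for $-r_k$ follows from~\eqref{eq:lower}.
\end{proof}

Let $f(r)=e^{-r}-1+r\ge0$. The Lyapunov function of~\cite{Thibault} is
\[
F(u,v)=\sum_{i,j}(P_*)_{ij}\,f\Big(\log\frac{u_i^*v_j^*}{u_iv_j}\Big)=u^\transp Kv-\langle a,\log u\rangle-\langle b,\log v\rangle+\text{const}.
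\]
Denote by $F_k\ge0$ its value after $k$ half steps. From~\eqref{eq:marginals} one gets the decrement formula of~\cite{Thibault},
\begin{equation}\label{eq:decrement}
F_{k-1}-F_k=\langle\mu_k,\varphi(r_k)\rangle,\qquad\varphi(r)=\omega r+e^{-r}-e^{\beta r}=f(r)-f(-\beta r).
\end{equation}
The next lemma is their descent argument, specialized to a fixed parameter.

\begin{lemma}\label{lem:descent}
If $0<\omega\le1$, then~\eqref{eq:iteration} converges globally. If $1<\omega<2$ and $\varphi(R)>0$ for some $R>0$, then $\varphi>0$ on $(-\infty,R]\setminus\{0\}$, and every orbit with $r_k\le R$ for all large $k$ converges to the solution.
\end{lemma}

\begin{proof}
For $\omega\le1$, convexity of $f$ gives $\varphi\ge\omega f$. For $1<\omega<2$ we have $\varphi(0)=\varphi'(0)=0$, and $\varphi''(r)=e^{-r}-\beta^2e^{\beta r}$ is decreasing with a zero $r_0>0$. So $\varphi$ is positive on $(-\infty,r_0]\setminus\{0\}$ by strict convexity, and on $[r_0,R]$ by concavity.

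In both cases $F_k$ is eventually nonincreasing. Hence $\log(u_iv_j)$ stays bounded along the orbit whenever $K_{ij}>0$. By connectedness, the iterates can be rescaled to $(tu,t^{-1}v)$ so that they stay in a compact set of positive pairs. In particular the $r_k$ are bounded. The decrements~\eqref{eq:decrement} tend to zero, and so $r_k\to0$. By~\eqref{eq:marginals}, every accumulation point of the rescaled iterates solves~\eqref{eq:problem}.
\end{proof}

Lemmas~\ref{lem:bound} and~\ref{lem:descent} already yield global convergence when $0<\beta<1/2$ and $\varphi(R_\infty)>0$. For large $L$ this allows $\beta$ of order $(\log L)/L$. To reach $L^{-1/2}$ we have to control the term $e^{\beta r}$ in~\eqref{eq:decrement} where it dominates. We compare it with the negative residuals of other half steps, measured by
\[
W_k=\langle\mu_k,\psi(r_k)\rangle,\qquad\psi(r)=f(r)-f(|r|)=\begin{cases}e^{|r|}-e^{-|r|}-2|r|&\text{if }r<0,\\0&\text{if }r\ge0.\end{cases}
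\]
The function $\psi$ is nonnegative, nonincreasing and convex. It satisfies
\begin{equation}\label{eq:psi}
\psi(-x)\ge\tfrac12e^x\quad(x\ge3),\qquad 1\le e^r\psi(r)+2e^{r/2}\quad(r\in\R).
\end{equation}
The first inequality is immediate, and so is the second for $r\ge0$. For $r=-x<0$ the second reads $e^{-3x/2}+2xe^{-x/2}\le2$. This is clear for $x\le1/2$, and for $x\ge1/2$ the left side is at most $e^{-3/4}+4/e<2$.

For integers $s,p\ge1$ define the time averages
\[
\bar r_{s,p}=\frac1p\sum_{q=1}^p\frac{r_{s+2q}+\beta r_{s+2q-2}}{\omega}.
\]

\begin{lemma}\label{lem:jensen}
Let $\beta\ge0$ and $r_k\le R$ for all $k\ge1$. For $s\ge1$ and every set $I$ of indices,
\begin{equation}\label{eq:forward}
\sum_{i\in I}\mu_s(i)e^{\beta r_s(i)}\le W_{s+1}+2e^{\beta R}\sum_{i\in I}\mu_s(i)e^{-\bar r_{s,1}(i)/2}.
\end{equation}
For $s\ge2$ and $p\ge1$,
\begin{equation}\label{eq:window}
\sum_i\mu_s(i)\,e^{-r_s(i)}\,\psi(-\bar r_{s,p}(i))\le\frac{e^{\beta R}}p\sum_{q=1}^pW_{s+2q-1}.
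\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be odd. Normalizing the rows of $P_{s-1}$ or of $P_s$ gives the same stochastic matrix $\pi$, and
\[
(P_{s-1})_{ij}=\mu_s(i)e^{-r_s(i)}\pi_{ij},\qquad(P_s)_{ij}=\mu_s(i)e^{\beta r_s(i)}\pi_{ij}.
\]
Put $\sigma=\frac1p\sum_{q=1}^pr_{s+2q-1}$. The matrix $P_{s+2p-1}$ arises from $P_{s-1}$ by scaling the rows with $\exp(\omega\sum_{q=0}^{p-1}r_{s+2q})$ and the columns with $e^{\omega p\sigma}$. Its row sums are $\mu_s\circ e^{-r_{s+2p}}$. Therefore
\begin{equation}\label{eq:identity}
\sum_j\pi_{ij}e^{\omega p\sigma(j)}=e^{-\omega p\,\bar r_{s,p}(i)}.
\end{equation}

For $p=1$, Jensen's inequality turns this into $\sum_j\pi_{ij}e^{r_{s+1}(j)/2}\le e^{-\bar r_{s,1}(i)/2}$. Now take $r=r_{s+1}(j)$ in the second inequality of~\eqref{eq:psi}, multiply by $(P_s)_{ij}$, and sum over $i\in I$ and all $j$. Since $P_s$ has column sums $\mu_{s+1}\circ e^{-r_{s+1}}$, the terms containing $\psi$ add up to at most $W_{s+1}$. This proves~\eqref{eq:forward}.

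For general $p$, \eqref{eq:identity} and Jensen's inequality give $\sum_j\pi_{ij}\sigma(j)\le-\bar r_{s,p}(i)$. As $\psi$ is nonincreasing and convex,
\[
\psi(-\bar r_{s,p}(i))\le\frac1p\sum_{q=1}^p\sum_j\pi_{ij}\psi(r_{s+2q-1}(j)).
\]
Multiply by $\mu_s(i)e^{-r_s(i)}$ and sum over $i$. The column sums of $P_{s-1}$ are $\mu_{s-1}\circ e^{\beta r_{s-1}}\le e^{\beta R}\mu_{s+1}$, and~\eqref{eq:window} follows.
\end{proof}

\section{Main results}\label{sec:main}

We begin with global convergence.

\begin{theorem}\label{thm:global}
For every admissible $K$ and $0<\omega\le1+\beta_{a,b}$, the iteration~\eqref{eq:iteration} converges globally.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent} we may assume $\beta>0$. Put $h=1/\beta$. Then $L\le(h-2)^2/4$, and $h>3$ because $L\ge\log2$. Consequently
\[
R_\infty=\frac{(h+2)L}{\omega(h-2)}\le\frac{h^2-4}{4\omega}<R\coloneqq\frac{h^2}{4\omega},\qquad\beta R=\frac h{4\omega}.
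\]
By Lemma~\ref{lem:bound} we can discard finitely many iterations and assume $\|r_k\|_\infty\le R$ for all $k\ge1$.

The concave function $\log(h^2/4)-h/4$ is positive at $h=3$ and at $h=16$. So for $h\le16$ we have $\varphi(R)>h^2/4-e^{h/4}>0$, and Lemma~\ref{lem:descent} applies.

Now let $h>16$. Call a pair $(k,i)$ \emph{high} if $r_k(i)>h$. Since $\varphi(h)>h+1-e>0$, Lemma~\ref{lem:descent} reduces the theorem to showing that only finitely many pairs are high. For a time horizon $T$ set
\[
S=\sum_{\substack{(k,i)\text{ high}\\k\le T}}\mu_k(i),\qquad
Z=\sum_{\substack{(k,i)\text{ high}\\k\le T}}\mu_k(i)e^{\beta r_k(i)},\qquad
W=\sum_{k\le T}W_k .
\]
Below, $O(1)$ denotes quantities that are bounded uniformly in $T$. As $\mu_k(i)\ge e^{-L}$, it is enough to prove $S=O(1)$.

For $r<0$ we have $\varphi(r)-\psi(r)=f(|r|)-f(\beta|r|)\ge0$. For $0\le r\le h$ we have $\varphi(r)\ge0=\psi(r)$. For $r>h$ we have $\varphi(r)\ge h+1-e^{\beta r}$ and $\psi(r)=0$. Summing~\eqref{eq:decrement} over $k\le T$ and using $F_T\ge0$ therefore gives
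\begin{equation}\label{eq:balance}
(h+1)S+W\le Z+F_0,\qquad\text{and in particular}\qquad W\le e^{\beta R}S+F_0 .
\end{equation}

To estimate $Z$, group the high pairs into \emph{runs}, that is, maximal sequences of high pairs of the form $(k,i),(k+2,i),(k+4,i),\dots$. The last pair of a finite run is called \emph{final}. The final pairs of runs that begin at a time $k\le3$ contribute $O(1)$ to $Z$, and we leave them aside. Any other finite run, with $\tau$ elements and final pair $(k,i)$, is called \emph{long} if $\tau\ge e^{\beta r_k(i)-2}$, and \emph{short} otherwise.

\smallskip
\emph{Pairs that are not final.} For such a pair both $r_k(i)$ and $r_{k+2}(i)$ exceed $h$, so $\bar r_{k,1}(i)/2>h/2>\beta R$. By~\eqref{eq:forward}, these pairs contribute at most $W+W_{T+1}+2S=W+2S+O(1)$ to $Z$.

\smallskip
\emph{Final pairs of long runs.} Here $\mu_k(i)e^{\beta r_k(i)}\le e^2\tau\mu_k(i)$, and $\tau\mu_k(i)$ is the share of the run in $S$. These pairs contribute at most $e^2S$.

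\smallskip
\emph{Final pairs of short runs.} Let $(k,i)$ be such a pair. Write $\xi_q=r_{k-2q}(i)$ for $0\le q\le\tau$, and note that $k-2\tau\ge2$. Then
\begin{equation}\label{eq:short}
\xi_0,\dots,\xi_{\tau-1}>h\ge\xi_\tau,\qquad\xi_0-h(1+\log\tau)>h .
\end{equation}
We use the familiar telescoping of successive means. The means $A_p=(\xi_0+\dots+\xi_{p-1})/p$ satisfy $A_{p+1}=A_p-(A_p-\xi_p)/(p+1)$. Hence
\begin{equation}\label{eq:means}
A_q-\xi_q\le h\ \text{ for }1\le q<p\qquad\Longrightarrow\qquad A_p\ge\xi_0-h\log p .
\end{equation}
If $A_q-\xi_q\le h$ held for all $1\le q\le\tau$, we would get $\xi_\tau\ge\xi_0-h(1+\log\tau)$, contradicting~\eqref{eq:short}. So there is a smallest $p\le\tau$ with $g\coloneqq A_p-\xi_p>h$. By~\eqref{eq:means} it satisfies $\xi_0-\xi_p\le g+h\log p\le pg$.

With $s=k-2p\ge2$ we have $r_s(i)=\xi_p$ and
\[
\bar r_{s,p}(i)=A_p-\frac{\beta(\xi_0-\xi_p)}{\omega p}.
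\]
It follows that $\bar r_{s,p}(i)-r_s(i)\ge g/\omega>4\beta R$, and also that $\bar r_{s,p}(i)\ge h-2\beta R\ge3$. The first inequality of~\eqref{eq:psi} now gives
\[
e^{\beta r_k(i)}\le e^{\beta R}\le2e^{-3\beta R}\,e^{-r_s(i)}\psi(-\bar r_{s,p}(i)).
\]
Distinct final pairs produce distinct triples $(s,p,i)$, and these satisfy $s+2p\le T$ and $p\le\tau\le e^{\beta R}$. For fixed $p$, the right sides of~\eqref{eq:window} sum over $2\le s\le T-2p$ to at most $e^{\beta R}W$. So the final pairs of short runs contribute at most
\[
2e^{-3\beta R}\cdot e^{\beta R}\cdot e^{\beta R}W=2e^{-\beta R}W\le2S+O(1),
\]
where the last step uses~\eqref{eq:balance}.

\smallskip
Altogether $Z\le W+(4+e^2)S+O(1)$. Inserting this into~\eqref{eq:balance} gives $(h-3-e^2)S\le O(1)$. Since $h>16$, we conclude that $S=O(1)$.
\end{proof}

To certify acceleration we need lower bounds for $\sev$ in terms of the data. We rely on the classical description of $\sev$ as the maximal correlation of the coupling $P_*$~\cite{Renyi}. In the statement, $\|\cdot\|_*$ is the nuclear norm and $\KL(Q\,|\,Q')=\sum_{ij}Q_{ij}\log(Q_{ij}/Q'_{ij})$.

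\begin{theorem}\label{thm:theta}
Let $K$ be admissible with $\rank K\ge2$. Then $\sev^2\ge\gamma_{K,a,b}>0$. If $K$ is positive, let $C=(I-\ones a^\transp)(\log K)(I-b\ones^\transp)$, with the entrywise logarithm. Then for every nonnegative matrix $Q$ with row sums $a$ and column sums $b$,
\begin{equation}\label{eq:nuclear}
\sev\ge\frac{\langle C,Q\rangle-\KL(Q\,|\,ab^\transp)}{\|D_a^{1/2}CD_b^{1/2}\|_*}.
\end{equation}
\end{theorem}

\begin{proof}
The largest singular value of $D_a^{-1/2}P_*D_b^{-1/2}$ is one, with singular vectors $\sqrt a$ and $\sqrt b$. Hence $B=D_a^{-1/2}(P_*-ab^\transp)D_b^{-1/2}$ has spectral norm $\sev$, and $B\sqrt b=0$, $B^\transp\sqrt a=0$. The component of the unit vector $e_i$ orthogonal to $\sqrt a$ has length $\sqrt{1-a_i}$, and similarly for $b$. Thus $|B_{ij}|\le\sev\sqrt{(1-a_i)(1-b_j)}$, which implies
\[
\Big|\frac{(P_*)_{ij}}{a_ib_j}-1\Big|\le t\coloneqq\sev\sqrt{\frac{(1-a_{\min})(1-b_{\min})}{a_{\min}b_{\min}}}.
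\]
The first claim amounts to $\Lambda(K)\le t$, which is trivial if $t\ge1$. If $t<1$, then $K$ is positive. Diagonal scalings preserve cross ratios, so $\sqrt{\eta(K)}\le(1+t)/(1-t)$, and again $\Lambda(K)\le t$. Moreover, $\Lambda(K)=0$ only for matrices of rank one.

For positive $K$ the rank assumption also gives $C\ne0$. There are vectors $x,y$ with $\log\big((P_*)_{ij}/(a_ib_j)\big)=C_{ij}+x_i+y_j$. With $c_0=\langle a,x\rangle+\langle b,y\rangle$ we have
\[
0\le\KL(Q\,|\,P_*)=\KL(Q\,|\,ab^\transp)-\langle C,Q\rangle-c_0,\qquad
0\le\KL(P_*\,|\,ab^\transp)=\langle C,P_*\rangle+c_0 .
\]
Adding the two inequalities and using $Cb=0$, we find
\[
\langle C,Q\rangle-\KL(Q\,|\,ab^\transp)\le\langle C,P_*-ab^\transp\rangle=\langle D_a^{1/2}CD_b^{1/2},B\rangle\le\sev\,\|D_a^{1/2}CD_b^{1/2}\|_*.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} now follows. By Theorem~\ref{thm:global} every orbit enters, up to scaling, the neighborhood in which Theorem~\ref{thm:local} applies, and Theorem~\ref{thm:theta} supplies the a priori interval. In that interval $\gamma_{K,a,b}$ may be replaced by any other lower bound for $\sev^2$. One can use~\eqref{eq:nuclear} or, for $K$ of full rank, the bound of~\cite[Theorem~4]{LRSU}, whichever is larger.

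\section{Sharpness of the range}\label{sec:sharp}

To prove Theorem~\ref{thm:sharp} we prescribe a periodic sequence $u_\ell$ and then look for columns of $K$ that sustain it. One iteration will act as a cyclic shift. Such a symmetry also appears in Ma's periodic example for a different scaling algorithm, Bregman Douglas--Rachford splitting; see the account in~\cite{Lemley}. Our profile is suggested by~\eqref{eq:means}: each of its increments falls short of the mean of the later ones by the same amount.

Let $0<\beta\le1/100$, and let $H_k=1+\frac12+\dots+\frac1k$, $H_0=0$. Let $N$ be the smallest power of two with $H_N-1\ge30/\beta$, and put
\[
G=6\log N,\qquad M=10G,\qquad V=G(H_N-1).
\]
Since $H_N-H_{N/2}\le1$, we have $\log N\le H_N\le30/\beta+2\le31/\beta$. Hence
\begin{equation}\label{eq:parameters}
3M\le\beta V\le31G,\qquad V\le5766/\beta^2 .
\end{equation}
We identify $\Z_N$ with $\{1,\dots,N\}$, so that $0\equiv N$, and write $\nabla x(t)=x(t)-x(t-1)$. Define
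\[
X(t)=-G(N-t)(H_N-H_{N-t}),\qquad0\le t\le N .
\]
As $X(0)=X(N)=0$, this is a function on $\Z_N$. Its increments
\[
d(t)\coloneqq\nabla X(t)=G(H_N-H_{N-t}-1),\qquad1\le t\le N,
\]
increase from $d(1)>-G$ to $d(N)=V$. So $X$ is convex and nonpositive on $\{0,\dots,N\}$. For $1\le t<N$, its chord from $t$ to $N$ has slope $d(t)+G$.

Let $x(t)=X(t)$ for $t\not\equiv0$ and $x(0)=2M$, and put
\[
z(t)=\frac{x(t)+\beta x(t-1)}\omega=x(t)-\frac\beta\omega\nabla x(t).
\]
To a positive vector $\kappa$ indexed by $\Z_N$, which is a candidate for a column of $K$, we attach the functions
\[
Y(\ell)=\log\sum_i\kappa_ie^{x(\ell-i)},\qquad y(\ell)=Y(\ell)+\beta\sum_{p\ge0}(-\beta)^p\,\nabla Y(\ell-p)
\]
on $\Z_N$. They satisfy $y(\ell)+\beta y(\ell-1)=\omega Y(\ell)$. Finally, set
\[
\lambda(i,\ell)=\log\kappa_i+z(\ell-i)-y(\ell-1),\qquad\Gamma_\kappa(t)=\sum_ie^{\lambda(i,t+i)} .
\]
The vector $\Gamma_\kappa$ depends continuously on $\kappa$. We will obtain a periodic orbit from vectors $\kappa$ whose $\Gamma_\kappa$ add up to a constant.

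We have $|\nabla x|\le V+2M\le2V$, and hence $|\nabla Y|\le2V$. So $\lambda(i,\ell)$ differs by at most $3V$ from $\log\kappa_i+x(\ell-i)-Y(\ell)$, whose exponentials sum over $i$ to one. This gives, for every $\kappa$,
\begin{equation}\label{eq:rough}
Ne^{-3V}\le\sum_t\Gamma_\kappa(t)\le Ne^{3V}.
\end{equation}
The main step is to concentrate $\Gamma_\kappa$ at any prescribed point.

\begin{lemma}\label{lem:columns}
For each $s\in\Z_N$ there is a positive $\kappa$ with $\Gamma_\kappa(t)\le N^{-2}\,\Gamma_\kappa(s)$ for all $t\ne s$.
\end{lemma}

\begin{proof}
For $s=1$ take $\kappa=\ones$. Then $y$ is constant and $\Gamma_\kappa$ is proportional to $e^z$. We have $\omega z(1)\ge X(1)$. For $2\le t<N$, convexity together with $X(N-1)=-V\le-2G\le X(2)$ gives $\omega z(t)\le X(t)\le X(2)$. Also $\omega z(N)=2M-\beta V\le-M\le X(2)$. Hence $z(1)-z(t)\ge-d(2)/\omega\ge G/2$ for $t\ne1$, which suffices.

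Now let $2\le s\le N$. Let $\bar X$ be the piecewise linear interpolant of $X$ with nodes $0,s-1,s,N$. It is convex, $\bar X\ge X$, and $|\nabla\bar X|\le V$. Let $w=d(s)+G>0$, and let $\chi$ be the indicator function of $\{s,\dots,N\}$. Then
\begin{equation}\label{eq:slopes}
w\chi-G\le\nabla\bar X\le w\chi .
\end{equation}
For $0\le k<N$, any $k$ cyclically consecutive increments of $\bar X$ sum to at most the last $k$, whose sum is $-\bar X(N-k)\le-X(-k)$. Taking $k\equiv i-\ell$ gives
\begin{equation}\label{eq:subadditive}
\bar X(i)+X(\ell-i)\le\bar X(\ell)\qquad\text{for all }i,\ell\in\Z_N .
\end{equation}

Put $J=\{s-1,s\}$ if $s<N$ and $\beta w\ge M$, and $J=\{s-1\}$ otherwise. In both cases $N\notin J$. We choose
\[
\log\kappa_i=\begin{cases}0&\text{if }i=N,\\\bar X(i)-3M&\text{if }i\in J,\\\bar X(i)-M&\text{otherwise.}\end{cases}
\]
Let $q(i,\ell)=\log\kappa_i+x(\ell-i)-\bar X(\ell)$. By~\eqref{eq:subadditive} and the definitions,
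\begin{itemize}
\item $q(i,\ell)\le-M$ if $i\ne N$ and $i\ne\ell$;
\item $q(N,\ell)\le0$ if $\ell\ne N$, with equality if in addition $\ell\in\{s-1,s\}$;
\item $q(i,i)$ equals $2M$ if $i=N$, equals $-M$ if $i\in J$, and equals $M$ otherwise.
\end{itemize}
The function $E=Y-\bar X=\log\sum_ie^{q(i,\cdot)}$ therefore satisfies $0\le E\le G$ on $J$ and $M\le E\le21G$ outside $J$. By~\eqref{eq:parameters} and $\beta\le1/100$,
\[
|z-x+\beta d|\le\beta^2V+2\beta M\le G,\qquad|y-Y-\beta\nabla\bar X|\le\frac{\beta^2V+21\beta G}{1-\beta}\le G .
\]
Write $U(i,\ell)=q(i,\ell)-E(\ell-1)-\beta d(\ell-i)$. The last two estimates and~\eqref{eq:slopes} yield
\begin{equation}\label{eq:lambda}
\big|\lambda(i,\ell)-U(i,\ell)-w\big(\chi(\ell)-\beta\chi(\ell-1)\big)\big|\le3G .
\end{equation}
In particular $\lambda(N,s)\ge(1-\beta)w-4G$. We claim that
\begin{equation}\label{eq:claim}
\lambda(i,\ell)\le\lambda(N,s)-2G\qquad\text{for all }(i,\ell)\ne(N,s).
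\end{equation}
This implies $\Gamma_\kappa(t)\le Ne^{-2G}\Gamma_\kappa(s)$ for $t\ne s$, and hence the lemma.

First let $\ell\ne s$. Then $\chi(\ell)-\beta\chi(\ell-1)\le1-\beta$, so by~\eqref{eq:lambda} it suffices to check that $U(i,\ell)\le-M+G$. Recall that $E\ge0$ and $d\ge-G$.
\begin{itemize}
\item If $i=\ell$, then $U(i,\ell)\le2M-\beta V\le-M$.
\item If $i\ne\ell$ and $i\ne N$, then $q(i,\ell)\le-M$.
\item If $i=N\ne\ell$ and $\ell-1\notin J$, then $q(i,\ell)\le0$ and $E(\ell-1)\ge M$.
\item If $i=N\ne\ell$ and $\ell-1\in J$, then $\ell=s+1$ and $\beta w\ge M$. So $q(i,\ell)\le0$ and $\beta d(\ell)\ge\beta d(s)\ge M-G$.
\end{itemize}
Each case gives the required bound.

Next let $\ell=s$ and $i\ne N$. By the definition of $z$,
\[
\omega\big(\lambda(i,s)-\lambda(N,s)\big)=q(i,s)-q(N,s)+\beta\big(q(i,s-1)-q(N,s-1)\big).
\]
The right side is at most $-\omega M$ unless $i=s\notin J$. In that remaining case $s<N$, so $\beta w<M$, and~\eqref{eq:lambda} gives $\lambda(s,s)\le M-\beta V+w+3G\le(1-\beta)w-7G$. This proves~\eqref{eq:claim}.
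\end{proof}

With uniform marginals all columns carry the same weight, so we cannot use arbitrary positive combinations of the vectors $\Gamma_\kappa$. We use the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} instead. It states that closed subsets $C_1,\dots,C_N$ of the probability simplex in $\R^N$ have a common point, provided that every $\alpha$ in the simplex lies in some $C_s$ with $\alpha_s>0$.

\begin{lemma}\label{lem:kkm}
For every integer $\nu\ge e^{7V}$ there are positive vectors $\kappa^{(1)},\dots,\kappa^{(\nu)}$ such that $\sum_{c=1}^\nu\Gamma_{\kappa^{(c)}}$ is constant on $\Z_N$.
\end{lemma}

\begin{proof}
Let $\hat\kappa^s$ be the vector that Lemma~\ref{lem:columns} provides for $s$. By~\eqref{eq:rough}, $\Gamma_{\hat\kappa^s}(s)\ge e^{-3V}$. Given $\alpha$ in the simplex, divide $[0,\nu]$ into consecutive closed intervals $I_1,\dots,I_N$ of lengths $\nu\alpha_1,\dots,\nu\alpha_N$. Set
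\[
\kappa^{(c)}=\sum_s\big|I_s\cap[c-1,c]\big|\,\hat\kappa^s,\qquad\Phi_\alpha=\sum_{c=1}^\nu\Gamma_{\kappa^{(c)}} .
\]
Then $\Phi_\alpha$ is continuous in $\alpha$, so the sets $C_s=\{\alpha:\Phi_\alpha(s)=\max_t\Phi_\alpha(t)\}$ are closed.

Let $\nu_s$ be the number of intervals $[c-1,c]$ contained in $I_s$. Fewer than $N$ of these unit intervals are contained in no $I_s$. Since $e^V\ge N^6$,
\[
g\coloneqq\max_s\nu_s\Gamma_{\hat\kappa^s}(s)\ge(\nu/N-1)e^{-3V}>2N^2e^{3V}.
\]
If $\alpha_s=0$, then $\nu_s=0$, and Lemma~\ref{lem:columns} and~\eqref{eq:rough} give
\[
\Phi_\alpha(s)\le g/N+N^2e^{3V}<g\le\max_t\Phi_\alpha(t).
\]
So the maximum of $\Phi_\alpha$ is attained at some $s$ with $\alpha_s>0$. Thus the sets $C_s$ have a common point, and there $\Phi_\alpha$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By assumption and~\eqref{eq:parameters}, $\log n\ge62500/\beta^2\ge8V$. Hence $\nu=n/(2N)$ is an integer with $\nu\ge e^{7V}$. Take $\kappa^{(1)},\dots,\kappa^{(\nu)}$ from Lemma~\ref{lem:kkm}, with the associated functions $Y_c$ and $y_c$, and let $\Phi$ be the constant value of $\sum_c\Gamma_{\kappa^{(c)}}$. For $i,j\in\Z_N$ and $1\le c\le\nu$ define
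\[
K^0_{i,(c,j)}=\kappa^{(c)}_{i-j},\qquad u_\ell(i)=e^{x(\ell-i)},\qquad v_\ell(c,j)=e^{-y_c(\ell-j)} .
\]
Then $K^0$ is a positive $N\times N\nu$ matrix. By the definitions of $\Gamma_\kappa$ and $Y$,
\[
(K^0v_{\ell-1})(i)=\Phi\,e^{-z(\ell-i)},\qquad\big((K^0)^\transp u_\ell\big)(c,j)=e^{Y_c(\ell-j)} .
\]
We have $x(t)=-\beta x(t-1)+\omega z(t)$ and $y_c(t)=-\beta y_c(t-1)+\omega Y_c(t)$. So $(u_\ell,v_\ell)$ satisfies~\eqref{eq:iteration} for $K^0$ and uniform marginals, up to positive scalar factors. Such factors do not affect the normalized iterates. These have period $N$, and they are not constant because the unique largest entry of $u_\ell$ is at $i\equiv\ell$.

Repeat each row of $K^0$ exactly $\nu$ times to get a square matrix $K^1$, and let
\[
K=\begin{pmatrix}3&1\\1&3\end{pmatrix}\otimes K^1\in\R^{n\times n}.
\]
Repeating the entries of $u_\ell$ and $v_\ell$ accordingly gives a nonconstant periodic orbit for $K$. The doubly stochastic scaling of $K$ is the Kronecker product of $\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ with that of $K^1$. It has $1$ and $1/2$ among its singular values, so $\sev\ge1/2$. Finally, replacing $K$ by $\diag(u_0)K\diag(v_0)$ moves the starting point to $(\ones,\ones)$ and leaves $\sev$ unchanged.
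\end{proof}

\section{Illustration}\label{sec:illustration}

We close by evaluating the bounds for two transport kernels. The first is the one-dimensional kernel $K_{ij}=\exp(-|i-j|/((n-1)\varepsilon))$ with $m=n=1000$ and $\varepsilon=0.01$, which was used in~\cite{LRSU}. Here $\eta(K)=e^{200}$, so~\eqref{eq:oldrange} covers $\omega<1+e^{-100}$. For uniform marginals, Theorem~\ref{thm:global} covers all $\omega\le1.137$, for this and every other $\varepsilon$.

At such moderate sizes it pays to apply Lemmas~\ref{lem:bound} and~\ref{lem:descent} directly. For $\omega=1.2$ and $L\le\log1000$ one finds $R_\infty<13.5$ and $\varphi(13.5)>0$, so this parameter also converges globally for all admissible kernels. By Theorem~\ref{thm:local}, the ratio $(1-\rho_\sev(\omega))/(1-\sev^2)$ tends to $\omega/(2-\omega)$ as $\sev\to1$. On slowly converging problems, $\omega=1.2$ therefore gives an asymptotic speedup close to $1.5$.

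The second kernel is $K_{ij}=\exp(-\|x_i-y_j\|^2/\varepsilon)$ for two point clouds with weights $a$ and $b$, where we assume $\rank K\ge2$. Let $\bar x,\bar y$ be the means of the clouds and $\sigma_x^2,\sigma_y^2$ their total variances. Then $C_{ij}=\frac2\varepsilon\langle x_i-\bar x,y_j-\bar y\rangle$, and the nuclear norm in~\eqref{eq:nuclear} is at most $2\sigma_x\sigma_y/\varepsilon$. Since $\KL(Q\,|\,ab^\transp)\le\log n$, every coupling $Q$ of $a$ and $b$ gives
\[
\sev\ge\frac{\sum_{ij}Q_{ij}\langle x_i-\bar x,y_j-\bar y\rangle-\frac\varepsilon2\log n}{\sigma_x\sigma_y}.
\]
As $\varepsilon\to0$, the right side tends to the correlation coefficient of the two clouds under $Q$. Once the right side is at least $0.6$, we have $\sev^2>1/3>\beta_{a,b}$. The whole interval $1<\omega\le1+\beta_{a,b}$ is then certified in advance to be globally convergent and asymptotically faster than the Sinkhorn algorithm.

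{\small
\begin{thebibliography}{99}

\bibitem{ChenXu}
L.~Chen and Z.~Xu.
\newblock Accelerating Sinkhorn for entropy-regularized optimal transport.
\newblock arXiv:2605.30267, 2026.

\bibitem{Cuturi}
M.~Cuturi.
\newblock Sinkhorn distances: Lightspeed computation of optimal transport.
\newblock In {\em Advances in Neural Information Processing Systems 26}, pages 2292--2300, 2013.

\bibitem{KKM}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz.
\newblock Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe.
\newblock {\em Fund. Math.}, 14:132--137, 1929.

\bibitem{Knight}
P.~A. Knight.
\newblock The Sinkhorn--Knopp algorithm: convergence and applications.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(1):261--275, 2008.

\bibitem{LRSU}
T.~Lehmann, M.-K. von Renesse, A.~Sambale, and A.~Uschmajew.
\newblock A note on overrelaxation in the Sinkhorn algorithm.
\newblock {\em Optim. Lett.}, 16:2209--2220, 2022. arXiv:2012.12562.

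\bibitem{Lemley}
H.~Lemley.
\newblock When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport.
\newblock arXiv:2612.15340, 2026.

\bibitem{Peyre}
G.~Peyr\'e.
\newblock Optimal transport for machine learners.
\newblock arXiv:2505.06589.

\bibitem{PCVS}
G.~Peyr\'e, L.~Chizat, F.-X. Vialard, and J.~Solomon.
\newblock Quantum entropic regularization of matrix-valued optimal transport.
\newblock {\em European J. Appl. Math.}, 30(6):1079--1102, 2019.

\bibitem{Renyi}
A.~R\'enyi.
\newblock On measures of dependence.
\newblock {\em Acta Math. Acad. Sci. Hungar.}, 10:441--451, 1959.

\bibitem{Sinkhorn}
R.~Sinkhorn.
\newblock Diagonal equivalence to matrices with prescribed row and column sums.
\newblock {\em Amer. Math. Monthly}, 74:402--405, 1967.

\bibitem{SU}
T.~Soma and A.~Uschmajew.
\newblock Accelerating operator Sinkhorn iteration with overrelaxation.
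\newblock arXiv:2410.14104, 2024.

\bibitem{Thibault}
A.~Thibault, L.~Chizat, C.~Dossal, and N.~Papadakis.
\newblock Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal transport.
\newblock {\em Algorithms}, 14(5):143, 2021. arXiv:1711.01851.

\bibitem{Young}
D.~M. Young.
\newblock {\em Iterative solution of large linear systems}.
\newblock Academic Press, New York--London, 1971.

\end{thebibliography}
}

\end{document}
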